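# Cheap control of a follower in open-loop Stackelberg linear-quadratic differential games: a sharp threshold for convergence, resonance and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite horizon two-player linear-quadratic Stackelberg differential game with constant coefficients is considered. In both functionals the follower's control cost carries a factor $\varepsilon^2$. The open-loop solution is studied for $\varepsilon\to+0$ without rank assumptions. If at most one zero at infinity of the follower's transfer matrix has order greater than two, then both optimal values are convergent series in fractional powers of $\varepsilon$, up to exponentially small terms. Hence the leader's value has a finite or infinite limit. This threshold is sharp: every other list of orders occurs in a game where the leader's value has no limit. In a seven-dimensional example this value stays bounded and oscillates. Finally, no algorithm decides whether the leader's value has a limit, is bounded, or tends to zero. The last result concerns games of unrestricted dimension, with horizon $\pi$ and entries in the field generated by $\pi$ and the real algebraic numbers.

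**Keywords:** Stackelberg differential game, cheap control, zeros at infinity, resonance, Hilbert's tenth problem

## 1 Introduction

We consider an open-loop Stackelberg linear-quadratic differential game in which the follower's control is cheap. We ask whether such a game has a limit when this control becomes free.

The cheap control limit is the standard way to solve a singular problem. For regulators it is well understood. Perfect regulation is characterized by algebraic conditions [1, 2], and the time scales of the solution are determined by the zeros at infinity [3]. For zero-sum games, see [4] and the recent work [5]. The Stackelberg game with a cheap *leader* was treated in [6]. In all these problems the value of the player with the cheap control is monotone in $\varepsilon$, so the existence of its limit is not an issue.

The game with a cheap *follower* was studied by Glizer and Turetsky [7], and their work is the closest to ours. They allow time-varying coefficients. They assume that $B_v^\top D_vB_v$ is invertible and that a reduced boundary-value problem is uniquely solvable. They then obtain a first-order asymptotic solution and the limits of both values, and they propose the singular Stackelberg game as a further problem. To approach that problem by regularization, one must know when the limit exists. The leader's value is no longer monotone, because $\varepsilon$ changes the follower's response.

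For constant coefficients we prove the following.

1. If at most one zero at infinity of the follower's transfer matrix has order greater than two, both values have complete expansions. No rank or solvability assumption is needed (Theorem 1).
2. For every other list of orders, there is a game in which the leader's value has no limit, finite or infinite (Theorem 2).
3. Beyond this threshold there is no algorithmic criterion for convergence, boundedness or perfect regulation (Theorem 3, for unrestricted dimension and an explicit computable field of entries).

We know of no earlier example of non-convergence in this class of games. Its cause is a resonance. A follower's channel of order $k$ acts as a filter with cut-off frequency $\varepsilon^{-1/k}$. Two channels can cancel each other at one high frequency, and the leader can send a standing wave through this gap. The cost of doing so depends on how many wavelengths fit into the horizon.

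The idea of encoding Diophantine equations by trigonometric functions of one variable goes back to Richardson [8]; see also Laczkovich [9]. Those constructions use nested sines, which our games do not supply, so we use a different encoding.

Section 2 formulates the game, and Section 3 gives its solvability conditions. Section 4 treats the case without resonance, and Section 5 constructs resonant games. The main results are in Section 6, followed by an example and conclusions.

We use the following notation.

1. $C$ and $c$ are positive constants independent of $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$.
2. $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$.
3. The superscripts $\top$ and $*$ on a matrix or an operator denote the transpose and the adjoint.
4. A quantity is *exponentially small* if it is $O(\exp(-\varepsilon^{-a}))$ for some $a>0$.

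## 2 Problem statement

### 2.1 Game formulation

The dynamics is
$$\dot z=Az+B_uu+B_vv,\qquad t\in[0,t_f],\qquad z(0)=z_0. \tag{1}$$
The leader chooses $u\in L^2$ and the follower chooses $v\in L^2$. Their functionals are
$$J_u=\frac12\int_0^{t_f}\big(|C_uz|^2+|u|^2+\varepsilon^2v^\top Gv\big)dt, \tag{2}$$
$$J_v=\frac12\int_0^{t_f}\big(|C_vz|^2+\varepsilon^2|v|^2+u^\top G'u\big)dt. \tag{3}$$
All matrices are real and constant, and $G,G'$ are symmetric positive semi-definite. We put $D_i=C_i^\top C_i$ for $i=u,v$.

For each $u$, the follower minimizes $J_v$. The leader minimizes $J_u$, anticipating this response. We denote the solution by $(u^*,v^*)$ and the optimal values by $J_u^*(\varepsilon)$, $J_v^*(\varepsilon)$.

In all games constructed below, $G$ and $G'$ are identity matrices and $B_v$ has full column rank. These games therefore satisfy assumptions (A1)–(A3), (A5) and (A6) of [7].

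### 2.2 Orders of the follower

Let $W_{ij}(p)=C_i(pI-A)^{-1}B_j$ for $i,j\in\{u,v\}$. As $\omega\to\infty$, the nonzero singular values of $W_{vv}(i\omega)$ behave as $c_j\omega^{-k_j}$ with integers
$$k_1\ge\dots\ge k_\rho\ge1 .$$
These are the orders of the zeros at infinity of $W_{vv}$, and we call them the *orders of the follower*. The invertibility assumption of [7] says that $\rho=\dim v$ and that all orders equal one.

### 2.3 Objectives

Our objectives are:

(i) to find all lists of orders for which $J_u^*(\varepsilon)$ necessarily has a limit, and to expand the values for these lists;

(ii) to determine whether convergence of an individual game can be decided from its matrices.

## 3 Solvability conditions

For $w=\operatorname{col}(z,\lambda_u,\lambda_v,\mu)$, consider the system $\dot w=H(\varepsilon)w$ given by
$$\begin{aligned}
\dot z&=Az-B_uB_u^\top\lambda_u-\varepsilon^{-2}B_vB_v^\top\lambda_v,\\
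\dot\lambda_u&=-D_uz-A^\top\lambda_u+D_v\mu,\\
\dot\lambda_v&=-D_vz-A^\top\lambda_v,\\
\dot\mu&=A\mu+\varepsilon^{-2}B_vB_v^\top\lambda_u-\varepsilon^{-2}B_vGB_v^\top\lambda_v,
\end{aligned}\tag{4}$$
with the conditions
$$\operatorname{col}\big(z(0),\lambda_u(t_f),\lambda_v(t_f),\mu(0)\big)=d. \tag{5}$$
This system is classical [10]. We need a quantitative form of its solvability.

**Proposition 1.** *For $0<\varepsilon\le1$ and every complex vector $d$, the problem (4)–(5) has a unique solution, and $\max_t|w(t)|\le C\varepsilon^{-C}|d|$. For $d=\operatorname{col}(z_0,0,0,0)$, the formulas*
$$u=-B_u^\top\lambda_u,\qquad v=-\varepsilon^{-2}B_v^\top\lambda_v \tag{6}$$
*give the unique Stackelberg solution.*

*Proof.* Let $\mathcal W_{ij}$ be the Volterra operator with kernel $C_ie^{A(t-s)}B_j$. Put
$$\mathcal M=\varepsilon^2I+\mathcal W_{vv}^*\mathcal W_{vv},\qquad \mathcal R=-\mathcal M^{-1}\mathcal W_{vv}^*\mathcal W_{vu},\qquad \mathcal T=\mathcal W_{uu}+\mathcal W_{uv}\mathcal R .$$
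Given a solution of (4)–(5), define $u,v$ by (6), and let $\tilde v=\varepsilon^{-2}B_v^\top\lambda_u+Gv$. Then (1) holds with the initial value from (5), and $\dot\mu=A\mu+B_v\tilde v$. Up to terms of norm $O(|d|)$, variation of constants gives
$$\begin{aligned}
C_uz&=\mathcal W_{uu}u+\mathcal W_{uv}v,& \mathcal Mv&=-\mathcal W_{vv}^*\mathcal W_{vu}u,\\
\mathcal M\tilde v&=\mathcal W_{uv}^*C_uz+\varepsilon^2Gv,& u&=-\mathcal W_{uu}^*C_uz+\mathcal W_{vu}^*\mathcal W_{vv}\tilde v .
\end{aligned}\tag{7}$$
Since $\|\mathcal M^{-1}\|\le\varepsilon^{-2}$, elimination yields
$$(I+\mathcal T^*\mathcal T+\varepsilon^2\mathcal R^*G\mathcal R)u=O(\varepsilon^{-4}|d|).$$
The operator on the left is at least $I$. This bounds $u$, then $v$ and $\tilde v$, and then $w$. The bound implies uniqueness, and hence existence.

For $d=\operatorname{col}(z_0,0,0,0)$, the control $v$ is the follower's best response to $u$. The last two equations of (7) are then exact and give $u+\mathcal T^*C_uz+\varepsilon^2\mathcal R^*Gv=0$. This is the stationarity condition for the leader's strictly convex problem. ∎

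**Remark 1.** In [7, Eq. (19)], the last term of (4) has the factor $\varepsilon^2$. Substituting (6) into (2) gives $\varepsilon^{-2}$, as used here.

## 4 Asymptotic solution of the problem (4)–(5)

Let $\mathbb F$ be the field of convergent series $\sum_{j\ge j_0}a_j\varepsilon^{j/N}$, where $a_j\in\mathbb C$, $j_0\in\mathbb Z$ and $N\in\mathbb N$. By the Newton–Puiseux theorem, $\mathbb F$ is algebraically closed. Hence the eigenvalues of $H(\varepsilon)$ belong to $\mathbb F$.

We call an eigenvalue $\nu(\varepsilon)$ *resonant* if $\operatorname{Re}\nu$ is bounded and $|\operatorname{Im}\nu|\to\infty$ as $\varepsilon\to+0$.

### 4.1 The case without resonance

**Lemma 1.** *Suppose that $H(\varepsilon)$ has no resonant eigenvalue. Then $J_u^*$ and $J_v^*$ are elements of $\mathbb F$ up to exponentially small terms. Moreover, there are continuous functions $u_j$ such that, on every compact subinterval of $(0,t_f)$, the control $u^*$ differs from a uniformly convergent series $\sum_{j\ge j_0}\varepsilon^{j/N}u_j(t)$ by an exponentially small term.*

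*Proof.* Let $H=\Theta\Lambda\Theta^{-1}$ be a Jordan decomposition over $\mathbb F$. Each eigenvalue $\nu$ either is bounded or satisfies $|\operatorname{Re}\nu|\ge c\varepsilon^{-a}$ with some $a>0$. Put $t_\nu=t_f$ if $\operatorname{Re}\nu\to+\infty$, and $t_\nu=0$ otherwise. Summing over the Jordan blocks, write the general solution of (4) as
$$w(t)=\sum_\nu\Theta_\nu e^{\Lambda_\nu(t-t_\nu)}\sigma_\nu . \tag{8}$$
For $t=0$ and $t=t_f$, each number $e^{\nu(t-t_\nu)}$ belongs to $\mathbb F$ or is exponentially small. Thus (5) becomes $\Delta\sigma=d$, where $\Delta$ differs by an exponentially small term from a matrix $\Delta_0$ over $\mathbb F$.

The vector $\sigma_\nu$ is a block of $\Theta^{-1}w(t_\nu)$. Proposition 1 therefore gives $|\Delta^{-1}|\le C\varepsilon^{-C}$. Consequently $\Delta_0$ is invertible, and $\sigma-\Delta_0^{-1}d$ is exponentially small.

Up to exponentially small terms, both values are now linear combinations over $\mathbb F$ of integrals
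$$\int_0^{t_f}t^j\exp\big(\bar\nu(t-t_\nu)+\nu'(t-t_{\nu'})\big)dt .$$
The number $\bar\nu+\nu'$ is zero or invertible in $\mathbb F$. In either case, the integral is a linear combination over $\mathbb F$ of the end-point values of the exponential. This proves the first assertion.

On a compact subinterval of $(0,t_f)$, the terms of (8) with unbounded $\nu$ are exponentially small. The other terms expand in powers of $\varepsilon^{1/N}$, uniformly in $t$. This proves the second assertion. ∎

### 4.2 A condition excluding resonance

**Lemma 2.** *If at most one order of the follower exceeds two, then $H(\varepsilon)$ has no resonant eigenvalue.*

*Proof.* Regard the transfer matrices as functions of $\zeta=i/p$. They are holomorphic at $\zeta=0$ and vanish there. Put $F^\sharp(\zeta)=F(\bar\zeta)^*$; for a transfer matrix this is $F(-p)^\top$.

By Rellich's theorem [11, Ch. II, §6], there are holomorphic vectors $e_j(\zeta)$, forming an orthonormal basis for real $\zeta$, such that
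$$W_{vv}^\sharp W_{vv}=\sum_j\kappa_je_je_j^\sharp .$$
Here $\kappa_j=c_j^2\zeta^{2k_j}(1+O(\zeta))$ for $j\le\rho$, and $\kappa_j\equiv0$ otherwise. For real $\zeta$ we have $|W_{vv}e_j|^2=\kappa_j$. Hence $W_{vv}e_j=O(\zeta^{k_j})$ for $j\le\rho$, and $W_{vv}e_j\equiv0$ otherwise.

Suppose that $\nu$ is resonant. Put $\zeta=i/\nu$ and $\zeta_0=1/\operatorname{Im}\nu$. Both $\zeta$ and $\bar\zeta$ equal $\zeta_0(1+o(1))$. Since $\kappa_j(\zeta_0)\ge0$, the functions $d_j=\varepsilon^2+\kappa_j$ satisfy
$$d_j(\zeta)=d_j(\zeta_0)(1+o(1)),$$
and likewise at $\bar\zeta$. In particular, they do not vanish.

Define the columns $a_j=W_{uv}e_j=O(\zeta)$ and the rows $b_j=(W_{vv}e_j)^\sharp W_{vu}=O(\zeta^{k_j+1})$. The counterparts of $\mathcal R$ and $\mathcal T$ are
$$R=-\sum_{j\le\rho}\frac{e_jb_j}{d_j},\qquad T=W_{uu}-\sum_{j\le\rho}\frac{a_jb_j}{d_j}.$$
Since $\varepsilon|\zeta|^{k_j}\le C|d_j|$, we have $\varepsilon R=o(1)$ at $\zeta$ and $\bar\zeta$.

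For small $\varepsilon$, the number $\nu$ is not an eigenvalue of $A$ or $-A^\top$. An eigenvector of $H$ therefore satisfies (7) exactly, with transfer matrices in place of operators and $\sharp$ in place of $*$. Its vector $u$ is nonzero, since otherwise $v$, $\tilde v$ and all components of the eigenvector vanish. Thus
$$\big(I+T^\sharp T+o(1)\big)u=0,\qquad u\neq0. \tag{9}$$

We compare $T(\zeta)$ with $T_0=T(\zeta_0)$. If $k_j\le2$, then $a_jb_j/\kappa_j$ is holomorphic at zero. So the term $a_jb_j/d_j$ is bounded, and its values at $\zeta$ and $\zeta_0$ differ by $o(1)$.

At most the term $j=1$ remains. A holomorphic vector $a\not\equiv0$ satisfies $|a(\zeta)-a(\zeta_0)|=o(|a(\zeta_0)|)$. Hence $a(\zeta)=Ua(\zeta_0)$ with a matrix $U\to I$. Apply this to $a_1$ and $b_1$, at both $\zeta$ and $\bar\zeta$. We obtain
$$T(\zeta)=U_1T_0U_2+o(1),\qquad T^\sharp(\zeta)=U_3T_0^*U_4+o(1),\qquad U_i\to I .$$
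Consequently,
$$\begin{pmatrix}I+o(1)&T^\sharp\\-T&I\end{pmatrix}=\begin{pmatrix}U_3&0\\0&U_1\end{pmatrix}\left[I+\begin{pmatrix}0&T_0^*\\-T_0&0\end{pmatrix}+o(1)\right]\begin{pmatrix}U_2&0\\0&U_4\end{pmatrix}.$$
The identity plus a skew-Hermitian matrix has an inverse of norm at most one. So the right-hand side is invertible. By (9), the left-hand side annihilates $\operatorname{col}(u,Tu)\ne0$, a contradiction. ∎

## 5 Games with resonance

In this section $t_f=\pi$ and $\mathcal H=L^2(0,\pi)$.

### 5.1 Chains of integrators

Let $\mathcal If(t)=\int_0^tf$. Then
$$\mathcal If=\langle f,1\rangle\,1-\mathcal I^*f. \tag{10}$$
For integers $j\ge0$, put $\|f\|_j=\|f^{(j)}\|$ for $f\in\mathcal I^j\mathcal H$, and $\|f\|_{-j}=\|\mathcal I^{*j}f\|$ for $f\in\mathcal H$.

Let $L_k=(\mathcal I^k\mathcal I^{*k})^{-1}$. This is the operator $(-1)^kd^{2k}/dt^{2k}$ with the conditions
$$f^{(j)}(0)=0\quad(0\le j<k),\qquad f^{(j)}(\pi)=0\quad(k\le j<2k).$$
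Denote its eigenvalues by $\omega_n^{2k}$ and its orthonormal eigenfunctions by $\phi_n$. We have
$$\|f\|_j^2\asymp\sum_n\omega_n^{2j}\langle f,\phi_n\rangle^2,\qquad |j|\le k, \tag{11}$$
and for $j>0$ the sum is finite exactly on $\mathcal I^j\mathcal H$. For $j=k$ this is an identity. For $0<j<k$ it is the standard interpolation formula $[\mathcal H,\mathcal I^k\mathcal H]_{j/k}=\mathcal I^j\mathcal H$ for Sobolev spaces with zero data at one end point [12]. Negative $j$ follow by duality. In particular,
$$\|\varphi(L_k)f\|_i\le C\sup_n\big(|\varphi(\omega_n^{2k})|\,\omega_n^{i-j}\big)\|f\|_j,\qquad |i|,|j|\le k. \tag{12}$$

A *chain* of length $k$ with target $g$ is a subsystem $\eta^{(k)}=\kappa^{-1/2}v$ with zero initial data and its own scalar follower's control $v$. It contributes $\frac12(\|\eta-g\|^2+\varepsilon^2\|v\|^2)$ to $J_v$. The target is a linear function of the state which does not depend on any follower's control. Different chains are therefore optimized separately, and the response is
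$$\eta=(1+Y)^{-1}g,\qquad \varepsilon^2\|v\|^2=\langle Y(1+Y)^{-2}g,g\rangle,\qquad Y=\kappa\varepsilon^2L_k. \tag{13}$$
The derivatives $\eta^{(j)}$, $j<k$, are state coordinates, so they may appear in $C_uz$.

The eigenvalue asymptotics in the next lemma is known from the theory of integrated Brownian motion [13]. We derive it together with the other facts that we need.

**Lemma 3.** *Let $k\ge2$ and $X=\omega^{-2k}L_k$.*

*(i) With a suitable numbering and choice of signs, $\omega_n=n+\frac12+O(e^{-cn})$ and*
$$\langle\phi_n,t^j\rangle=(a_j+o(1))\,\omega_n^{-j-1},\qquad a_j\ne0,\quad j=0,1 .$$

*(ii) Let $\omega\to\infty$ with $\tan\pi\omega$ bounded. Then $\psi=X(X-1)^{-1}t$ satisfies $\max|\psi^{(j)}|\le C_j\omega^{j-1}$ for all $j\ge0$, and*
$$\langle X(X-1)^{-1}1,1\rangle=\omega^{-1}(\alpha+\tan\pi\omega)+O(e^{-c\omega}).$$

*(iii) As $\omega\to\infty$, we have $\langle X(X+1)^{-1}1,1\rangle=\alpha_+\omega^{-1}+O(e^{-c\omega})$.*

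*Here $\alpha$ and $\alpha_+>0$ are real algebraic numbers computable from $k$.*

*Proof.* Put $\partial=\omega^{-1}d/dt$. For $g=1$ or $g=t$, the function $\psi=X(X-1)^{-1}g$ solves
$$(-1)^k\partial^{2k}\psi=\psi,\qquad \partial^j\psi(0)=\partial^jg(0)\ \ (j<k),\qquad \partial^j\psi(\pi)=0\ \ (k\le j<2k). \tag{14}$$
The eigenfunctions solve (14) with $g=0$.

The characteristic roots are $\pm i$, together with $k-1$ roots in each open half-plane. Thus $\psi$ is the sum of an oscillation $\psi_{\rm osc}$, of $k-1$ layers at $t=0$, and of $k-1$ layers at $t=\pi$.

Let $\beta(p)=\sum_j\beta_jp^j$ be the monic polynomial formed from the roots in the left half-plane. Its coefficients are positive, $\beta_0=1$, and $\beta(p)=p^{k-1}\beta(1/p)$. Hence $\partial^k\beta(-\partial)$ and $\partial\beta(\partial)$ agree on oscillations. Write
$$\beta(\partial)\psi_{\rm osc}=c_1\cos\omega t+c_2\sin\omega t .$$

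Neglect each layer at the opposite end point, which causes an error $O(e^{-c\omega})$. Apply $\beta(\partial)$ at $t=0$ and $\partial^k\beta(-\partial)$ at $t=\pi$. These operators remove the remaining layers, and (14) gives
$$c_1=\beta(\partial)g(0),\qquad c_2\cos\pi\omega=c_1\sin\pi\omega .$$
The other $2k-2$ conditions determine the layers through constant invertible Vandermonde matrices.

The determinant of (14) is therefore a nonzero constant times $\cos\pi\omega+O(e^{-c\operatorname{Re}\omega})$, uniformly for $|\operatorname{Im}\omega|\le1$. Rouché's theorem gives the asymptotics of $\omega_n$. For $g=t$ and bounded $\tan\pi\omega$, all coefficients are $O(1/\omega)$, which proves the bound in (ii).

Apart from the layers at $\pi$, the coefficient $c_2$ multiplies the solution $\psi_0$ of $\beta(\partial)\psi_0=\sin\omega t$ with zero initial data. Its Laplace transform in the variable $\omega t$ is
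$$\frac1{(p^2+1)\beta(p)}=\frac{(-1)^{k-1}\beta(-p)}{p^{2k}-(-1)^k}.$$
Expanding at infinity gives $\partial^{2k-1-j}\psi_0(0)=(-1)^{k-1+j}\beta_j$ for $j=0,1$. Integration by parts in (14) gives
$$\langle\psi,t^j\rangle=(-1)^{k-1+j}\omega^{-j-1}\partial^{2k-1-j}\psi(0),\qquad j=0,1 .$$
For $g=1$ we have $c_1=1$ and $c_2=\tan\pi\omega$, which yields the formula in (ii). For an eigenfunction we may take $c_2=1$, and then $c_1=O(e^{-cn})$. Its norm tends to a positive constant, which proves (i).

For $X+1$ there are $k$ characteristic roots in each open half-plane and none on the imaginary axis. A single Vandermonde system then gives (iii). By (i), the spectral sum for the left-hand side of (iii) is $\asymp\omega^{-1}$, so $\alpha_+>0$. All the linear systems above have explicit algebraic coefficients. ∎

### 5.2 A game with two chains

Fix $k\ge l\ge3$ and $\gamma\ge1$. Put $\theta=5$ if $k=l$, and $\theta=1$ if $k>l$. Consider the game
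$$\begin{gathered}
\dot f=u,\qquad \eta_1^{(k)}=v_1,\qquad \eta_2^{(l)}=v_2/2,\\
C_vz=\operatorname{col}(\eta_1-f,\ \eta_2-f),\qquad C_uz=\gamma(\theta\ddot\eta_2-2\ddot\eta_1).
\end{gathered}\tag{15}$$
Here $\dot\eta_1(0)=1$, and all other initial data are zero. The orders of the follower are $k$ and $l$.

**Lemma 4.** *There are constants $c,C>0$, independent of $\gamma$, such that*
$$\liminf_{\varepsilon\to+0}J_u^*\le C,\qquad \limsup_{\varepsilon\to+0}J_u^*\ge c\gamma^2 .$$
*If $k=l$, then for all $\varepsilon\le\varepsilon_0(\gamma)$, with constants independent of $\gamma$,*
$$J_u^*(\varepsilon)\asymp\frac1{\gamma^{-2}+\cos^2(\pi\varepsilon^{-1/k})}. \tag{16}$$

*Proof.* Put
$$\omega=\varepsilon^{-1/k},\qquad X=\varepsilon^2L_k,\qquad F=(1+X)^{-1},\qquad \Phi=(1+4\varepsilon^2L_l)^{-1}.$$
By (13), $\eta_1=t+F(f-t)$ and $\eta_2=\Phi f$. Hence
$$2J_u=\gamma^2\|\varrho\|_2^2+\|f\|_1^2+\varepsilon^2\|v\|^2,\qquad \varrho=\theta\Phi f-2Ff+2Ft .$$
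Also $\varepsilon^2\|v\|^2\le C(1+\|f\|_1^2)$. The leader is free to choose any $f\in\mathcal I\mathcal H$.

*The case $k=l$.* Let $X_n=(\omega_n/\omega)^{2k}$. The operator $5\Phi-2F$ has the eigenvalues
$$p_n=\frac{3(1-X_n)}{(1+X_n)(1+4X_n)} .$$
Use (11) and minimize separately over each Fourier coefficient of $f$. This gives $c\Sigma\le J_u^*\le C(1+\Sigma)$, where
$$\Sigma=\sum_n\frac{\omega_n^4\langle t,\phi_n\rangle^2}{(1+X_n)^2(\gamma^{-2}+\omega_n^2p_n^2)} .$$
By Lemma 3(i), the term with $\omega_n$ nearest to $\omega$ is comparable to $(\gamma^{-2}+\cos^2\pi\omega)^{-1}$. Every other term is at most
$$C\frac{(1+4X_n)^2}{\omega_n^2(1-X_n)^2}\le C\Big(\frac1{\omega_n^2}+\frac1{(\omega_n-\omega)^2}\Big),$$
so their sum is bounded. This proves (16), and with it the first assertion.

*The case $k>l$, lower bound.* Take $\omega=\omega_n$. Then $2F\phi_n=\phi_n$, and therefore
$$\langle t,\phi_n\rangle=\langle\varrho,\phi_n\rangle+\langle f-\Phi f,\phi_n\rangle .$$
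The first term is at most $C\omega^{-2}\|\varrho\|_2$ in modulus. By (12) for $L_l$, the second is at most
$$\|f-\Phi f\|_{-l}\|\phi_n\|_l\le C\varepsilon^{1+1/l}\omega^l\|f\|_1=o(\omega^{-2})\|f\|_1 .$$
Lemma 3(i) now gives $c\le(C/\gamma+o(1))\sqrt{J_u^*}$.

*The case $k>l$, upper bound.* Take integer $\omega$, and put $h=2(1-X)^{-1}t=2(t-\psi)$. Then $h-2Fh+2Ft=0$. By Lemma 3(ii), $\max|h^{(j)}|\le C_j\omega^{j-1}$ for $j\ge1$.

Let $\Omega=\omega^{1+2/l}$. Let $\chi$ be a smooth function, equal to one near zero and supported in $[0,1]$. Define
$$h_1=\chi(\Omega(\pi-t))\sum_{j=l}^{2l-1}h^{(j)}(\pi)\frac{(t-\pi)^j}{j!}+\chi(\Omega t)\,h^{(2l)}(0)\frac{t^{2l}}{(2l)!}.$$
Then $\|h_1^{(j)}\|\le C_j\omega^{l-1}\Omega^{j-l-1/2}$. Using $l\ge3$ and $k\ge l+1$, we get
$$\|h_1\|_2\le C\omega^{3/l-3/2}\to0,\qquad \varepsilon^2\|h_1^{(2l+1)}\|\le C\omega^{1/l-1/2}\to0 .$$
The function $\tilde h=h-h_1$ lies in the domain of $L_l$, and $\tilde h^{(2l)}(0)=0$. Therefore $f=\tilde h+4\varepsilon^2L_l\tilde h$ is admissible, $\|f\|_1\le C$, and $\Phi f=\tilde h$. For this $f$,
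$$\varrho=(2F-1)h_1-8\varepsilon^2FL_l\tilde h .$$
Since $\|L_l\tilde h\|_{-l}=\|\tilde h\|_l\le C\omega^{l-1}$, the estimate (12) gives
$$\|\varrho\|_2\le C\|h_1\|_2+C\omega^{2l+1-2k}\to0 .$$
Thus $J_u\le C+o(1)$ along this sequence. ∎

### 5.3 Networks of chains

Let $\mathbb K$ be the field generated by $\pi$ and the real algebraic numbers. Since $\pi$ is transcendental and computable, arithmetic operations and comparisons in $\mathbb K$ are effective.

Let $y$ be a large parameter. A *frequency* is a function $y^e$ or $y^e/2$ with an integer *exponent* $e\ge2$. An *admissible polynomial* is a finite linear combination over $\mathbb K$ of terms
$$y^a\prod_{\omega\in S}\tan\pi\omega . \tag{17}$$
Here $a\ge0$ is an integer, and $S$ is a finite, possibly empty, set of frequencies with distinct exponents.

**Lemma 5.** *From finitely many admissible polynomials $P_i$, one can compute an integer $N$ and a game with entries in $\mathbb K$ that has the following properties. Along every sequence $y=\varepsilon^{-1/N}\to\infty$:*

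*(a) if, for some $i$, the tangents occurring in $P_i$ are bounded and $|P_i|\to\infty$, then $J_u^*\to0$;*

*(b) if all occurring tangents are bounded and $P_i\to0$ for all $i$, then $J_u^*\to\infty$.*

*Proof.* **Step 1: nodes.** Let $e_0\ge2$ bound all exponents. Choose an integer $K$ such that, for each term (17), the number $K-a$ exceeds $e_0$ plus the sum of the exponents in $S$. Put
$$E=2K,\qquad m=(E+1)^2,\qquad m'=E(m+2),\qquad N=(m+1)m'E! .$$
For $\omega=y^e$ or $y^e/2$ with $1\le e\le E$, put $k=N/e>m'$ and $X=\omega^{-2k}L_k$. Then $X$ is a constant multiple of $\varepsilon^2L_k$. Define
$$q(X)=\frac1{1+X}-\frac1{1+4X},\qquad \Phi=(1+\varepsilon^2L_{m+1})^{-1},\qquad \Omega=\varepsilon^{-1/(m+1)}\ge y^{Em'} .$$

A *node* has a frequency $\omega$, an input $g$, its own scalar leader's control $u$, and the states $f=\mathcal Iu$ and $\mathcal If$. It is either *plain* ($\iota=0$) or *resonant* ($\iota=1$). It contributes to $C_uz$ the component $\varrho^{(m)}$, where
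$$\varrho=\Phi f-2\iota(1+X)^{-1}f-q(X)g .$$
By (13), this is realized by at most four chains with targets $f$ and $g$. Each chain has length greater than $m$, so $\varrho^{(m)}$ is a linear function of the state.

Put
$$s(X)=\frac{1+X}{1+X-2\iota},\qquad r(X)=s(X)q(X),\qquad \tau=\langle r(X)1,1\rangle .$$
We call $\tau$ the *gain* of the node. These quantities are used at a resonant node only when $\tan\pi\omega$ is bounded. Then $|s|\le C\omega$ on the spectrum of $X$, and
$$f=r(X)g+s(X)\varrho+s(X)(f-\Phi f). \tag{18}$$

For plain and resonant nodes, respectively,
$$r(X)=\frac{4X}{1+4X}-\frac X{1+X},\qquad r(X)=\frac35\Big(\frac X{X-1}-\frac{4X}{1+4X}\Big).$$
By Lemma 3, up to exponentially small terms, the corresponding gains are
$$\tau=\frac{(2^{1/k}-1)\alpha_+}{\omega},\qquad \tau=\frac{3\,(\alpha-2^{1/k}\alpha_++\tan\pi\omega)}{5\omega}. \tag{19}$$

**Step 2: estimates.** Since $0\le q(X)\le3\min(X,1/X)$ for $X>0$, the bound (12) gives, for $|i|,|j|\le m'$,
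$$\|q(X)h\|_i\le C\omega^{i-j}\|h\|_j,\quad \|r(X)h\|_i\le C\omega^{i-j+1}\|h\|_j,\quad \|s(X)h\|_j\le C\omega\|h\|_j . \tag{20}$$
It also gives
$$\|f-\Phi f\|\le C\Omega^{-1}\|f\|_1,\qquad \|f-\Phi f\|_m\le C\Omega^{-1}\|f\|_{m+1}. \tag{21}$$
Summing the spectral series with the help of Lemma 3(i), we get
$$\|q(X)1\|_j\asymp\omega^{j-1/2}\ \ (|j|\le m),\qquad \|q(X)t\|_1\le C\omega^{-1/2},\qquad |\langle q(X)t,1\rangle|\asymp\omega^{-2}. \tag{22}$$
Finally, suppose that $\omega$ has a smaller exponent than a frequency $\omega_-\le y^E$, and that $\|b\|_{-m'}\le C\omega_-^{1-m'}$. Then (20) and the choice of $m'$ give
$$\|q(X)b\|_m+\|r(X)b\|_m\le C\omega^{m+2}(\omega/\omega_-)^{m'-1}\le C/y . \tag{23}$$

**Step 3: the network.** It has the following parts.

- A plain *reference node* has frequency $y^E$ and input $t$. This input is generated by two uncontrolled states.
- For each $i$, a plain *root* has frequency $y^E$ and input $g_i=\mathcal Iu_i$, where $u_i$ is an additional leader's control.
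- For each term (17) of $P_i$ and each subset $S'\subset S$, a *path* is attached to the root $i$. Its first node is plain, with frequency $y^{e'}$, where $e'$ equals $K-a$ minus the sum of the exponents in $S'$. Resonant nodes with the frequencies of $S'$ follow, in decreasing order of exponents. The input of each node is the state $\mathcal If$ of its predecessor.

Since $e_0<e'\le K$, the exponents strictly decrease from a root along every path.

By (19), up to an exponentially small term, the product of the gains on a path is a nonzero constant times
$$y^{a-K}\prod_{\omega\in S'}(\text{const}+\tan\pi\omega).$$
As $S'$ varies, these products span the polynomials of degree at most one in each tangent of $S$. We can therefore compute weights $w_\Gamma\in\mathbb K$ for the paths $\Gamma$ such that, for each root $i$,
$$\sum_\Gamma w_\Gamma\prod_{\text{nodes of }\Gamma}\tau=y^{-K}(P_i+o(1)), \tag{24}$$
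whenever the tangents in $P_i$ are bounded.

Let $f_\Gamma$ belong to the last node of $\Gamma$, and let $f_*$ belong to the reference node. Let $X_0=\varepsilon^2L_N$, which corresponds to $\omega=y$. Using two more chains, add to $C_uz$ the component $\varrho_0^{(m)}$, where
$$\varrho_0=q(X_0)\Big(\sum_\Gamma w_\Gamma\,\mathcal If_\Gamma-\mathcal If_*\Big)$$
and the sum runs over all paths. This completes the game. No target depends on $v$.

To each node we assign a number $\xi$. At a root or at the reference node, $\xi=\langle q(X)g,1\rangle$; we denote these numbers by $\xi_i$ and $\xi_*$. At any other node, $\xi=\tau\xi_-$, where the subscript "$-$" refers to the predecessor. By (22) and (24),
$$\xi_0:=\sum_\Gamma w_\Gamma\xi_\Gamma-\xi_*=y^{-K}\sum_i\xi_i(P_i+o(1))-\xi_*,\qquad |\xi_*|\asymp y^{-4K}. \tag{25}$$

**Step 4: proof of (b).** Suppose that $J_u^*$ is bounded along a subsequence. Then, for the optimal controls, all the norms $\|f\|_1$, $\|g_i\|_1$, $\|\varrho\|_m$ and $\|\varrho_0\|_m$ are bounded. By (22),
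$$|\xi_i|\le\|g_i\|_1\|q(X)1\|_{-1}\le Cy^{-3K}. \tag{26}$$
In particular, all the numbers $\xi$ are bounded.

Give the roots and the reference node depth one, and let the depth increase by one along each path. We claim that at a node of depth $j$,
$$\mathcal If=\xi\,1+a+b,\qquad \|a\|_m\le Cy^{jE},\qquad \|b\|_{-m'}\le C\omega^{1-m'}. \tag{27}$$

To prove this by induction, write (18) as $f=f^\circ+\hat f+s(X)(f-\Phi f)$. At depth one, take $f^\circ=q(X)g$ and $\hat f=\varrho$. At a greater depth, take
$$f^\circ=\xi_-r(X)1,\qquad \hat f=r(X)(a_-+b_-)+s(X)\varrho .$$
In both cases $\langle f^\circ,1\rangle=\xi$. By (10), the decomposition in (27) holds with
$$a=\mathcal I\hat f,\qquad b=-\mathcal I^*f^\circ+\mathcal Is(X)(f-\Phi f).$$
The bound for $a$ follows from (20) and (23). The bound for $b$ follows from (20), (21) and $\Omega\ge\omega^{m'}$. The claim is proved.

All depths are at most $E$. Hence (20), (23) and (27) give
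$$\|\varrho_0-\xi_0q(X_0)1\|_m\le Cy^{E^2}.$$
By (22), $|\xi_0|\le Cy^{E^2-m+1/2}=o(y^{-4K})$. On the other hand, (25), (26) and $P_i\to0$ give $|\xi_0|\asymp y^{-4K}$. This contradiction proves (b).

**Step 5: proof of (a).** Set to zero all leader's controls belonging to the other roots and their paths. Choose $\xi_i$ so that $\xi_0=0$. By (25), $\xi_i=o(y^{-3K})$.

At the root $i$, take
$$g_i=\xi_i\,\frac{q(X)1}{\|q(X)1\|^2},\qquad f=q(X)g_i .$$
This realizes the chosen value of $\xi_i$. At the reference node take $f=q(X)t$. At every node of a path attached to the root $i$, take $f=\xi_-r(X)1$.

We estimate the control costs first. At the root, (20) and (22) give $\|g_i\|_1+\|f\|_1\le Cy^{3K}|\xi_i|\to0$. At the reference node, $\|f\|_1\to0$ by (22). On the paths, $\|f\|_1\le Cy^{2K}|\xi_i|\to0$ by (20).

Next, at each of these nodes we have
$$\mathcal If=\xi\,1+b,\qquad b=-\mathcal I^*f,\qquad \|b\|_{-m'}\le C\omega^{1-m'},\qquad \|f\|_{m+1}\le C\omega^{m+2}.$$
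Therefore $\varrho=\Phi f-f-q(X)b_-$, where the last term is absent at depth one. By (21) and (23), $\|\varrho\|_m\to0$. Since $\xi_0=0$, the estimate (23) also gives $\|\varrho_0\|_m\to0$.

Finally, all targets except $t$ tend to zero in $\mathcal H$. For these chains, (13) gives $\varepsilon^2\|v\|^2\to0$. For the fixed target $t$, the same follows from (13) by dominated convergence. Thus $J_u\to0$. ∎

## 6 Main results

### 6.1 The threshold for convergence

**Theorem 1.** *Suppose that at most one order of the follower in the game (1)–(3) exceeds two. Then there are $N\in\mathbb N$, $j_0\in\mathbb Z$ and $a>0$ such that, for all small $\varepsilon>0$,*
$$J_i^*(\varepsilon)=\sum_{j\ge j_0}J_{i,j}\,\varepsilon^{j/N}+O\big(\exp(-\varepsilon^{-a})\big),\qquad i=u,v,$$
*where the series converge. In particular, $J_u^*(\varepsilon)$ has a limit in $[0,+\infty]$. If this limit is finite, then $u^*$ converges uniformly on compact subintervals of $(0,t_f)$.*

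*Proof.* The expansions follow from Lemmas 1 and 2. If $J_u^*$ is bounded, then $u^*$ is bounded in $L^2$. The coefficients $u_j$ with $j<0$ in Lemma 1 must therefore vanish, and $u^*\to u_0$. ∎

The theorem covers every game with a scalar follower's control, and every game with $\operatorname{rank}D_v\le1$, whatever the order. It also covers every game whose orders are at most two, including games where $W_{vv}$ is not of full rank.

**Theorem 2.** *For a list of positive integers $k_1\ge\dots\ge k_\rho$, the following statements are equivalent.*

*(a) In every game (1)–(3) with these orders of the follower, $J_u^*(\varepsilon)$ has a limit in $[0,+\infty]$ as $\varepsilon\to+0$.*

*(b) At most one of the numbers $k_j$ exceeds two.*

*If (b) fails, then (a) fails for a game with a scalar leader's control.*

*Proof.* Theorem 1 shows that (b) implies (a). If (b) fails, take the game (15) with $k=k_1$ and $l=k_2$. Add chains of lengths $k_3,\dots,k_\rho$ with zero targets. Their optimal controls vanish, so they do not change $J_u^*$. By Lemma 4, $\liminf J_u^*<\limsup J_u^*$ when $\gamma$ is large. ∎

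### 6.2 Undecidability

**Theorem 3.** *From a polynomial $Q$ with integer coefficients, one can compute a game (1)–(3), with $t_f=\pi$ and entries in $\mathbb K$, such that:*

*(a) if $Q$ has no integer zero, then $\lim_{\varepsilon\to+0}J_u^*=0$;*

*(b) if $Q$ has an integer zero, then $\liminf_{\varepsilon\to+0}J_u^*=0$ and $\limsup_{\varepsilon\to+0}J_u^*=+\infty$.*

*Consequently, for such games of unrestricted dimension, each of the following properties of $J_u^*$ as $\varepsilon\to+0$ is undecidable: having a limit in $[0,+\infty]$, being bounded, and tending to zero.*

*Proof.* Introduce new unknowns for copies and products, and rewrite $Q=0$ as a system
$$Q_l(x_1,\dots,x_d)=0 .$$
We can arrange that each $Q_l$ has integer coefficients, total degree at most two, and degree at most one in each unknown.

For each original unknown $x$, also include new unknowns and equations $x'=x$, $x''=xx'$. If $x$ and $x^2$ both lie in $\frac12\mathbb Z$, then $x\in\mathbb Z$. Thus the system has a solution in $\frac12\mathbb Z$ only if $Q$ has an integer zero. Conversely, an integer zero of $Q$ gives an integer solution.

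For $j=1,\dots,d+1$, put
$$\omega_j=y^{2^{j+1}},\qquad x_j(y)=\pi^{-1}\omega_j\tan\pi\omega_j .$$
Then $\omega_1=y^4$ and $\omega_{j+1}=\omega_j^2$. Apply Lemma 5 to the admissible polynomials
$$y^{-1}\omega_j\tan\pi\omega_j,\qquad y^{-1}\omega_j\tan(\pi\omega_j/2),\qquad y\,Q_l\big(x_1(y),\dots,x_d(y)\big). \tag{28}$$

Write $\omega_j=M_j+\delta_j$, where $M_j$ is a nearest integer. Put $\hat x_j=(M_{j+1}-M_j^2)/2\in\frac12\mathbb Z$ for $j\le d$. Then
$$2\hat x_j=2\omega_j\delta_j-\delta_j^2-\delta_{j+1}.$$
If $\delta_j=O(y/\omega_j)$ for all $j\le d+1$, it follows that $x_j(y)=\hat x_j+O(y^{-5})$ and $\hat x_j=O(y)$. Hence
$$y\,Q_l(x(y))=y\,Q_l(\hat x)+O(y^{-3}). \tag{29}$$

*Proof of (a).* Take any sequence $y\to\infty$. We show that Lemma 5(a) applies along a subsequence. There are three cases.

- Some $\tan\pi\omega_j$ is unbounded. Then $|\tan(\pi\omega_j/2)|\to1$ along a subsequence, and the second polynomial in (28) tends to infinity in modulus.
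- All $\tan\pi\omega_j$ are bounded, but one of the first polynomials in (28) is unbounded. Then Lemma 5(a) applies to that polynomial.
- Otherwise, $\delta_j=O(y/\omega_j)$ for all $j$. The system has no solution in $\frac12\mathbb Z$, so $|Q_l(\hat x)|\ge1/4$ for some fixed $l$ along a subsequence. By (29), the corresponding third polynomial in (28) tends to infinity in modulus.

Thus every sequence has a subsequence along which $J_u^*\to0$, which proves (a).

*Proof of (b).* Let $\hat x$ be an integer solution of the system. Let $M_1\to\infty$ through even integers, and define
$$M_{j+1}=M_j^2+2\hat x_j .$$
All the $M_j$ are even. Determine $y$ by $\omega_{d+1}=M_{d+1}$, and put $\delta_j=\omega_j-M_j$. Then $\delta_{d+1}=0$ and
$$\delta_j=\frac{2\hat x_j+\delta_{j+1}}{\omega_j+M_j}.$$
Downward induction gives $\delta_j=O(1/\omega_j)$. Hence all tangents in (28) tend to zero, and the first two families are $O(1/y)$. By (29), the third family is $O(y^{-3})$. Lemma 5(b) gives $J_u^*\to\infty$ along this sequence.

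Along the sequence $\omega_1\in\frac14+\mathbb N$, we have $y^{-1}\omega_1\tan\pi\omega_1=y^3$. Lemma 5(a) then gives $J_u^*\to0$. This proves (b).

By Matiyasevich's theorem [14], no algorithm decides whether $Q$ has an integer zero. The last assertion follows. ∎

**Remark 2.** Rank conditions, the location of invariant zeros, and the presence of resonant eigenvalues can all be checked effectively over $\mathbb K$. By Theorem 3, no effective test built from such conditions characterizes perfect regulation by the leader. This contrasts with the one-player criteria of [1, 2].

## 7 Example

Take $k=l=3$ in (15). The game has seven state coordinates:
$$\dot f=u,\qquad \dddot\eta_1=v_1,\qquad \dddot\eta_2=v_2/2 .$$
The only nonzero initial value is $\dot\eta_1(0)=1$. The functionals are
$$J_u=\frac12\int_0^\pi\big[\gamma^2(5\ddot\eta_2-2\ddot\eta_1)^2+u^2+\varepsilon^2|v|^2\big]dt,$$
$$J_v=\frac12\int_0^\pi\big[(\eta_1-f)^2+(\eta_2-f)^2+\varepsilon^2|v|^2+u^2\big]dt .$$
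By (16), the value $J_u^*(\varepsilon)$ stays bounded as $\varepsilon\to+0$. It is of order one for $\varepsilon=n^{-3}$, and of order $\gamma^2$ for $\varepsilon=(n+\frac12)^{-3}$, where $n\to\infty$. For large $\gamma$ it therefore has no limit.

For $\varepsilon=n^{-3}$, the leader can make its output identically zero with the control $u=-\frac23+\frac{10}3\dot\psi$, where $\psi$ is the function of Lemma 3(ii). Away from the end points, this control is a constant plus a standing wave of frequency $n$ and amplitude of order one. For $\varepsilon=(n+\frac12)^{-3}$, no wave of moderate amplitude meets the conditions at both end points.

## 8 Conclusions

For open-loop Stackelberg games with constant coefficients, we have determined exactly which orders of a cheap follower guarantee a limit of the leader's value. If at most one order exceeds two, both values have complete expansions in fractional powers of $\varepsilon$. For every other list of orders, the leader's value can oscillate. Thus the limit $\varepsilon\to+0$ cannot in general define the leader's value in the singular Stackelberg game. In unrestricted dimension, no algorithm recognizes the games for which it can.

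Three questions remain open:

(a) the corresponding threshold for time-varying coefficients;

(b) whether a similar resonance occurs for feedback Stackelberg solutions;

(c) whether convergence is decidable when the orders of the follower are bounded, in particular when they are at most three.

## References

[1] H. Kwakernaak, R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17 (1972), 79–86.

[2] B.A. Francis, The optimal linear-quadratic time-invariant regulator with cheap control. *IEEE Trans. Automat. Control* 24 (1979), 616–621.

[3] A. Saberi, P. Sannuti, Cheap and singular controls for linear quadratic regulators. *IEEE Trans. Automat. Control* 32 (1987), 208–219.

[4] V.Y. Glizer, O. Kelis, *Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach*. Birkhäuser, 2022.

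[5] V.Y. Glizer, V. Turetsky, Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236 (2026).

[6] V.Y. Glizer, V. Turetsky, One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of an open-loop solution. *Axioms* 13 (2024).

[7] V.Y. Glizer, V. Turetsky, Suboptimal open-loop solution of a Stackelberg linear-quadratic differential game with cheap control of a follower: analytical/numerical study. arXiv:2512.09476 (2025).

[8] D. Richardson, Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33 (1968), 514–520.

[9] M. Laczkovich, The removal of $\pi$ from some undecidable problems involving elementary functions. *Proc. Amer. Math. Soc.* 131 (2003), 2235–2240.

[10] T. Başar, G.J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

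[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[12] H. Triebel, *Interpolation Theory, Function Spaces, Differential Operators*. North-Holland, 1978.

[13] F. Gao, J. Hannig, F. Torcaso, Integrated Brownian motions and exact $L_2$-small balls. *Ann. Probab.* 31 (2003), 1320–1337.

[14] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
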